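\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{Adaptive estimation of the baseline hazard function in the Cox model:\\ when high-dimensional covariates cost nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
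\maketitle

\begin{abstract}
We estimate the baseline function of the Cox model by model selection, from $n$ individuals with $p$ covariates whose sub-Gaussian distribution is unknown. The existing oracle inequalities contain a remainder of order at least $s^2\log(np)/n$, where $s$ is the sparsity of the regression parameter. We construct an estimator whose remainder is of order $1/n$, without any sparsity, as long as $p$ is at most a small multiple of $n$. For arbitrary $p$, only the coefficients smaller than a multiple of $\sqrt{\log n\log(np)/n}$ add to the remainder. Finally, without sparsity and for $p/n$ large, we show that the optimal remainder is $n^{-\Theta(1)/\log(p/n)}$. Thus polynomial rates are attainable without sparsity if and only if $p=O(n)$.
\end{abstract}

\section{Introduction}

In the model of \citet{Cox}, an individual with covariates $Z\in\R^p$ has hazard rate
\[
\lambda_0(t,Z)=\alpha_0(t)\exp(\beta_0^TZ).
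\]
Both the regression parameter $\beta_0$ and the baseline function $\alpha_0$ are unknown, and our target is $\alpha_0$. For fixed $p$, one maximizes the partial likelihood and inserts the result in a nonparametric estimator of $\alpha_0$ \citep{ABG}. For large $p$, the first step is usually the Lasso of \citet{Tib}. Its $\ell_1$-error is of order $s\sqrt{\log p/n}$ when $\beta_0$ has $s$ nonzero coordinates \citep{Huang}.

\citet[Theorem 4.1]{GLT} insert the Lasso $\hat\beta$ in a penalized least-squares criterion over models $S_m$ of dimension $D_m\le\sqrt n/\log n$. In a natural weighted norm, they obtain
\begin{equation}\label{eq:GLT}
\E\|\hat\alpha-\alpha_0\|_{det}^2\lesssim\inf_m\Big\{\inf_{\alpha\in S_m}\|\alpha-\alpha_0\|_{det}^2+\frac{D_m}n\Big\}+\frac1n+\E|\hat\beta-\beta_0|_1^2 .
\end{equation}
The resulting bound on the last term is of order $s^2\log(np)/n$, so it says nothing once $s\ge\sqrt n$. \citet{GLT2} prove a kernel analogue. For the cumulative baseline function, \citet{FNL} obtain root-$n$ inference by a first-order correction, under conditions that force $s=o(\sqrt n)$, and \citet{Fuj} does so after consistent variable selection. When $p$ is proportional to $n$, the usual likelihood estimators are known to be biased \citep{Coolen,Ye}.

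Outside survival analysis, such barriers have been attacked by higher-order corrections \citep{Robins,KL}. For functionals of $Z$-estimators, \citet{Lin} reach the root-$n$ rate up to $p\approx n^{2/3}$. For precision matrices and linear regression, \citet{CK} reach $p\log^2n=o(n)$ with $U$-statistics of growing order. In linear regression with $p>n$ and unknown covariance, \citet{KV} estimate the noise variance by polynomial approximation, and prove lower bounds at each fixed accuracy. \citet{Lu} obtains optimal rates for linear functionals of the linear model in the proportional regime. None of these results covers the baseline function.

We determine when the last term of \eqref{eq:GLT} can be removed. Our contributions are the following.
\begin{enumerate}[label=(\alph*)]
\item If $p\le cn$, the term disappears, even when all coordinates of $\beta_0$ are nonzero (Corollary \ref{cor:dense}). The law of the covariates is unknown, and censoring may depend on them.
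\item For any $p$, it can be replaced by $\sum_j\beta_{0,j}^2\one\{|\beta_{0,j}|\le\theta_n\}$, where $\theta_n^2\asymp\log n\log(np)/n$ (Theorem \ref{th:weak}). Coefficients above $\theta_n$ are free, although there may be of order $n/(\log n\log(np))$ of them.
\item For any $p$, it can also be replaced by $n^{-c/\log(\e+p/n)}$. For $p\ge Cn$ and without sparsity, no estimator does better, except for the constant in the exponent (Theorem \ref{th:lower}).
\end{enumerate}
The upper bounds come from a single oracle inequality, Theorem \ref{th:main}. It allows $D_m\le n$, and it also yields \eqref{eq:GLT} with $|\cdot|_2$ in place of $|\cdot|_1$. The estimator differs from that of \citet{GLT}: we keep their criterion, but estimate the weight appearing in it directly.

Several tools are borrowed. The least-squares criterion comes from \citet{RB} and \citet{CGG}, and the selection argument follows \citet{BBM}. Our pairwise contrast is a survival version of the exponential ranking loss of \citet{Freund}. We approximate a functional by a polynomial with the change of variable of \citet[Section 2.2]{Barv}, and estimate the polynomial without bias, as in the works above. The variance is computed from the decomposition of \citet{Hoef} and the isometry of \citet{Barg}. This replaces the heavy-tailed derivatives of the empirical contrast by Gaussian tensors, and is the reason why $p\le cn$ is reached with no logarithmic loss. The lower bound uses moment matching and randomly oriented spikes, in the spirit of \citet{KV} and \citet{Lu}.

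Section \ref{sec:not} gives the framework and Section \ref{sec:proc} the procedure. Section \ref{sec:oracle} states the oracle inequality and the lower bound, and Section \ref{sec:appl} treats $p\gg n$. The upper bounds are proved in Section \ref{sec:proofs}, and the lower bound in Appendix \ref{app}.

\section{Notations and preliminaries}\label{sec:not}

\subsection{Framework with counting processes}

The data are i.i.d.\ triples $(Z_i,N_i,Y_i)$, $1\le i\le n$, observed on $[0,\tau]$. Here $Z_i\in\R^p$ is known at time $0$, $Y_i$ is predictable with values in $[0,1]$, and $N_i$ is a counting process with compensator
\[
\Lambda_i(t)=\int_0^t\alpha_0(u)\e^{\beta_0^TZ_i}Y_i(u)\dd u .
\]
We set $M_i=N_i-\Lambda_i$. Right censoring and recurrent events are special cases.

For $v\in\R^p$ and $J\subset\{1,\dots,p\}$, the vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. The Euclidean norm on $\R^p$ or $\C^p$ is $|\cdot|_2$. Define
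\[
w(t,\beta)=\E[Y_1(t)\e^{\beta^TZ_1}],\qquad w_0(t)=w(t,\beta_0),\qquad \|\alpha\|_{det}^2=\int_0^\tau\alpha^2(t)w_0(t)\dd t .
\]
This is the norm in \eqref{eq:GLT}. To a pair of individuals we attach
\[
X=\frac{Z_1-Z_2}2,\qquad V=\int_0^\tau Y_2\dd N_1,\qquad \omega=\e^{\beta_0^T(Z_1+Z_2)/2}\int_0^\tau Y_1Y_2\,\alpha_0\dd t .
\]

\subsection{Assumptions}

\begin{assumption}\label{ass:main}
There are positive constants $B,R,\bar a,w_-$ and $\kappa\le1$ such that, for all unit vectors $u\in\R^p$ and all $t\in[0,\tau]$:
\begin{enumerate}[label=\textbf{(\roman*)}]
\item $\E\exp((u^TZ_1)^2/B^2)\le2$;
\item $|\beta_0|_2\le R$ and $\alpha_0(t)\le\bar a$;
\item $w_0(t)\ge w_-$;
\item $\E[\omega\,(u^TX)^2]\ge\kappa$.
\end{enumerate}
\end{assumption}

By (i) and (ii), $w_0\le w_+:=2\e^{B^2R^2/4}$. From now on, a \emph{constant} is a positive number depending only on $\tau,B,R,\bar a,w_-,\kappa$ and on the number $\phi$ of Assumption \ref{ass:models}. In particular it depends on none of $n$, $p$, $s$. The constants $c,C$ may change from line to line.

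\begin{remark}
\citet{GLT} assume that $\alpha_0$ is bounded, that $|\beta_0|_1\le R$, and that $Z_1$ has a density $f_Z\le f_1$ on $A=[-b,b]^p$ with $\E[Y_1(t)|Z_1=z]f_Z(z)\ge f_0$. If $\int_0^\tau\alpha_0>0$, this implies Assumption \ref{ass:main}. Indeed, let $\rho=f_1/f_0$. Since $f_0|A|\le1\le f_1|A|$, we have
\[
f_Z\le\rho/|A|,\qquad \E[Y_1(t)|Z_1=z]f_Z(z)\ge1/(\rho|A|).
\]
Under the uniform law on $A$, Hoeffding's lemma gives $\E\exp((u^TZ)^2/(4b^2))\le\sqrt2$. By Jensen's inequality, (i) holds with $B$ depending on $b$ and $\rho$. The same comparison gives (iii) with $w_-=\e^{-bR}/\rho$, and bounds the left side of (iv) from below by $\e^{-bR}b^2(6\rho^2)^{-1}\int_0^\tau\alpha_0$. Condition (iv) plays the role of the compatibility factor in their Appendix A. We need neither a density nor bounded covariates.
\end{remark}

\section{Estimation procedure}\label{sec:proc}

We use three disjoint subsamples $I_1,I_2,I_3$ of size $n'=\lfloor n/3\rfloor$. The first provides a set $\hat J$ of at most $d$ covariates, where $d$ is deterministic. The choice $\hat J=\{1,\dots,p\}$, $d=p$, is allowed. The second is used to estimate $w_0$, and the third to estimate $\alpha_0$. The tuning depends on the bounds in Assumption \ref{ass:main}. It does not otherwise depend on the law of the data, the smoothness of $\alpha_0$ or the sparsity of $\beta_0$.

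\subsection{Preliminary estimation of $w_0$: procedure and results}

\paragraph{A pairwise contrast.} Let $\ell(\beta)=V\e^{-\beta^TX}$ and $L=\E\ell$. The function $L$ is strongly convex and minimal at $\beta_0$ (Lemma \ref{lem:basic}). Unlike the partial likelihood, it is a plain expectation. Let $\beta^J$ be its minimizer among vectors supported on $J$. We estimate $H(\beta^J)$, where $H=\E h$ and $h$ is one of the random functions
\begin{equation}\label{eq:h}
h(\beta)=Y_1(t)\e^{\beta^TZ_1}\quad(0\le t\le\tau),\qquad h(\beta)=\partial_j\ell(\beta)\quad(1\le j\le p).
\end{equation}
In the rest of this subsection, all functions are restricted to the coordinates in $J$.

\paragraph{A polynomial.} For a power series $f$ in these coordinates, let $b_f(u)=\sum_{k\ge1}b_ku^k$ be the unique formal solution of
\begin{equation}\label{eq:path}
b=u\,(b-\nabla f(b)).
\end{equation}
For $f=L$, this equation describes the ridge path from $0$ at $u=0$ to $\beta^J$ at $u=1$. For a small constant $\delta$, put
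\[
\psi(\zeta)=-\delta\log\big(1-(1-\e^{-1/\delta})\zeta\big),\qquad\varrho=\frac{1-\e^{-1-1/\delta}}{1-\e^{-1/\delta}}>1,
\]
so that $\psi(0)=0$ and $\psi(1)=1$. Writing $[\zeta^k]$ for the coefficient of $\zeta^k$, define
\[
F_K(f,g)=\sum_{k=0}^{K-1}[\zeta^k]\;g\big(b_f(\psi(\zeta))\big).
\]
By induction in \eqref{eq:path}, $b_k$ is a polynomial of degree at most $k$ in the coefficients of $f$ of order at most $k$. Hence $F_K$ is a real polynomial of degree at most $K$ in the Taylor coefficients of $(f,g)$ at $0$ of order at most $K$.

\paragraph{Its unbiased estimator.} Let $F(x)=\sum_{k\le K}F^{(k)}(x,\dots,x)$ be a polynomial, with $F^{(k)}$ symmetric and $k$-linear. For $q\ge K$, set
\[
U(F;x_1,\dots,x_q)=\sum_{k=0}^K\binom qk^{-1}\sum_{i_1<\dots<i_k}F^{(k)}(x_{i_1},\dots,x_{i_k}).
\]
Given $\nu$ individuals and a bound $d\ge|J|$, take
\[
K=\Big\lceil\frac{\log\nu}{2\log\varrho}\Big\rceil\ \text{ if }d\le c_0\nu,\qquad K=\Big\lceil\frac{c_1\log\nu}{\log(\e+d/\nu)}\Big\rceil\ \text{ otherwise}.
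\]
Form $K$ disjoint blocks of $\nu_K=\lfloor\nu/(2K)\rfloor$ disjoint pairs. Let $x_i$ be the average, over the pairs of block $i$, of the Taylor coefficients of $(\ell,h)$ of order at most $K$. The estimator is
\begin{equation}\label{eq:Hhat}
\hat H_J=U(F_K;x_1,\dots,x_K).
\end{equation}

\begin{proposition}\label{prop:key}
There are constants $\delta,c_0,c_1,C,n_0$ and $c_2\le1$ such that, under Assumption \ref{ass:main}, for all $\nu\ge n_0$, all $J$ with $|J|\le d$ and all $h$ in \eqref{eq:h},
\[
\E\big(\hat H_J-H(\beta^J)\big)^2\le C\,r_\nu(d),\qquad
r_\nu(d)=\begin{cases}1/\nu&\text{if }d\le c_0\nu,\\ \nu^{-c_2/\log(\e+d/\nu)}&\text{otherwise.}\end{cases}
\]
\end{proposition}

To define $\hat w(t)$, compute \eqref{eq:Hhat} on $I_2$ with $J=\hat J$ and $h(\beta)=Y_1(t)\e^{\beta^TZ_1}$, and project the result on $[w_-,w_+]$. Before projection it is a linear combination of the $Y_i(t)$, so $\hat w$ is measurable in $t$.

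\subsection{Estimation of $\alpha_0$}

\subsubsection{Definition of the estimation criterion}
For a bounded function $\alpha$, let
\[
C_n(\alpha)=\int_0^\tau\alpha^2(t)\hat w(t)\dd t-\frac2{n'}\sum_{i\in I_3}\int_0^\tau\alpha(t)\dd N_i(t).
\]
Since $\hat w\ge w_-$, this quadratic criterion is strictly convex.

\subsubsection{Model selection}
Given linear spaces $(S_m)_{m\in\mathcal M_n}$ of dimensions $D_m$, define
\[
\hat\alpha_m=\underset{\alpha\in S_m}{\arg\min}\,C_n(\alpha),\qquad
\hat m\in\underset{m\in\mathcal M_n}{\arg\min}\{C_n(\hat\alpha_m)+\pen(m)\},\qquad
\pen(m)=576\,\bar a\,\frac{D_m}n .
\]
The final estimator is $\hat\alpha=(\hat\alpha_{\hat m}\vee0)\wedge\bar a$.

\subsubsection{Assumptions and examples of the models}
\begin{assumption}\label{ass:models}
The spaces $S_m$ are distinct and nested, and $1\le D_m\le n$. There is $\phi>0$ such that $\sup_{[0,\tau]}\alpha^2\le\phi D_m\int_0^\tau\alpha^2$ for all $m$ and all $\alpha\in S_m$.
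\end{assumption}
Examples are trigonometric polynomials, and piecewise polynomials of fixed degree on dyadic partitions.

\section{Non-asymptotic oracle inequalities}\label{sec:oracle}

Let $\alpha_m$ be the projection of $\alpha_0$ on $S_m$ for $\|\cdot\|_{det}$, and write
\[
\mathcal O_n=\inf_{m\in\mathcal M_n}\big\{\|\alpha_0-\alpha_m\|_{det}^2+\pen(m)\big\}.
\]

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:main} and \ref{ass:models} hold, and let $\hat J$ be any set of at most $d$ covariates computed from $I_1$. There are constants $C,n_1$ such that, for all $n\ge n_1$ and all $p$,
\[
\E\|\hat\alpha-\alpha_0\|_{det}^2\le12\,\mathcal O_n+C\,r_{n'}(d)+C\,\E|\beta_{0,\hat J^c}|_2^2 .
\]
In particular, the second term is at most $C/n$ when $d\le c_0n'$.
\end{theorem}

In \eqref{eq:GLT}, the estimation error of every coefficient is paid for. Here up to $c_0n'$ covariates are adjusted for at no cost, and only the omitted coefficients appear. Omitting none gives the following statement.

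\begin{corollary}\label{cor:dense}
In Theorem \ref{th:main}, take $\hat J=\{1,\dots,p\}$ and $d=p$. Then
\[
\E\|\hat\alpha-\alpha_0\|_{det}^2\le12\,\mathcal O_n+
\begin{cases}C/n&\text{if }p\le c_0n',\\ C\,n^{-c/\log(\e+p/n)}&\text{for every }p.\end{cases}
\]
\end{corollary}

Suppose that $\alpha_0$ lies in a ball of the Besov space $\mathcal B^\gamma_{2,\infty}([0,\tau])$, $\gamma>0$. Use all dyadic piecewise polynomial spaces with $D_m\le n$, of a fixed degree larger than $\gamma-1$. The squared bias is $O(D_m^{-2\gamma})$ \citep{DL}, so $\mathcal O_n=O(n^{-2\gamma/(2\gamma+1)})$. This is the minimax rate without covariates \citep{RB}. It is therefore attained adaptively with $c_0n'$ active covariates.

The second bound of Corollary \ref{cor:dense} cannot be improved in form.

\begin{theorem}\label{th:lower}
Let $\mathcal P$ be the set of laws with a constant baseline function that satisfy Assumption \ref{ass:main} with $\tau=R=\bar a=1$, $B=10$, $w_-=1/50$ and $\kappa=10^{-4}$. There are numerical constants $c,C,n_2$ such that, for $n\ge n_2$ and $p\ge Cn$,
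\[
\inf_{\tilde\alpha}\sup_{\mathcal P}\E\|\tilde\alpha-\alpha_0\|_{det}^2\ge c\,n^{-77/\log(p/n)},
\]
where the infimum is over all estimators.
\end{theorem}

On $\mathcal P$ we have $\mathcal O_n=O(1/n)$ whenever the constant functions form one of the models. So the theorem bounds the remainder of any oracle inequality from below. With Corollary \ref{cor:dense}, it shows that over the class of Assumption \ref{ass:main} with these bounds:
\begin{itemize}
\item a remainder $O(n^{-a})$, for some $a>0$, is attainable if and only if $p=O(n)$;
\item a remainder tending to zero is attainable if and only if $p\le n^{1+o(1)}$.
\end{itemize}
We determine neither the best constant in the exponent nor the largest admissible $c_0$. The values given by our proofs are conservative.

\section{Applications: selecting the covariates when $p\gg n$}\label{sec:appl}

\subsection{Selection from a preliminary estimator}

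\begin{corollary}\label{cor:lasso}
Let $\hat\beta$ be any estimator computed from $I_1$. In Theorem \ref{th:main}, take $d=p\wedge\lfloor c_0n'\rfloor$, and let $\hat J$ index the $d$ largest $|\hat\beta_j|$. If $\beta_0$ has $s\le d$ nonzero coordinates, then
\[
\E\|\hat\alpha-\alpha_0\|_{det}^2\le12\,\mathcal O_n+\frac Cn+C\,\E|\hat\beta-\beta_0|_2^2 .
\]
\end{corollary}

Since $|\cdot|_2\le|\cdot|_1$, this already recovers the bound \eqref{eq:GLT} when $\hat\beta$ is the Lasso.

\subsection{Stagewise selection}

Proposition \ref{prop:key} also estimates the gradient of $L$ at $\beta^J$. We use it in a forward selection of the type studied by \citet{Donoho} and \citet{SSZ}, with the usual median device for boosting confidence.

Let $T=\lceil C_3\log n\rceil$, and let $G$ be the smallest odd integer with $G\ge8\log(npT)$. Put $\nu=\lfloor n'/(TG)\rfloor$ and $\lambda=C_4/\sqrt\nu$. If $\nu<n_0$, set $\hat J=\emptyset$. Otherwise start from $J=\emptyset$ and perform $T$ rounds, each on $G$ new groups of $\nu$ individuals of $I_1$:
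\begin{enumerate}
\item For each $j\notin J$, compute \eqref{eq:Hhat} on every group, with $h=\partial_j\ell$ and the bound $\lfloor c_0\nu\rfloor$ on $|J|$. Let $\hat g_j$ be the median of the $G$ values.
\item Let $A=\{j\notin J:|\hat g_j|>2\lambda\}$. Replace $J$ by $J\cup A$, unless $|J\cup A|>c_0\nu$.
\end{enumerate}
Let $\hat J$ be the final set, and take $d=\lfloor c_0n'\rfloor$.

\begin{theorem}\label{th:weak}
Let Assumptions \ref{ass:main} and \ref{ass:models} hold. There are constants $C_3,C_4,C_5,C$ such that, for all $n\ge n_1$ and all $p$,
\[
\E\|\hat\alpha-\alpha_0\|_{det}^2\le12\,\mathcal O_n+\frac Cn+C\sum_{j=1}^p\beta_{0,j}^2\,\one\{|\beta_{0,j}|\le\theta_n\},\qquad
\theta_n=C_5\sqrt{\frac{\log n\,\log(np)}n}.
\]
\end{theorem}

For example, let $\beta_0$ have $s$ nonzero coordinates, all of size $R/\sqrt s$. The remainder is then $C/n$ for every $s\le cn/(\log n\log(np))$, whereas the bound from \eqref{eq:GLT} does not tend to zero once $s\ge\sqrt n$. No incoherence condition beyond Assumption \ref{ass:main} is needed. By Theorem \ref{th:lower} the last term cannot be deleted, although we do not claim that its order is optimal.

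\section{Proofs}\label{sec:proofs}

\subsection{Technical results}

The statements below are proved in Subsection \ref{sub:tech}, except for the classical Theorem \ref{th:EL}.

\subsubsection{Results used in the proofs of Theorems \ref{th:main} and \ref{th:weak}}

\begin{lemma}\label{lem:basic}
Let $h$ be $\ell$ or one of the functions \eqref{eq:h}, and let $h_r$ be its homogeneous Taylor component of degree $r$.
\begin{enumerate}[label=(\alph*)]
\item For $v\in\C^p$ with $|v|_2\le1$, we have $(\E|h_r(v)|^2)^{1/2}\le\sigma_r:=C(\sqrt2B)^r/\sqrt{r!}$. The function $\E h$ is entire. On any complex ball centered at $0$ with constant radius, it is bounded by a constant, and so are its first three derivatives as multilinear forms.
\item $\nabla L(\beta_0)=0$ and $\nabla^2L\succeq\kappa I$ on $\R^p$.
\item There is a constant $R_1$ such that $|\beta^J|_2\le|\nabla L(0)|_2/\kappa\le R_1$ for every $J$. Moreover,
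\[
\tfrac\kappa2|\beta^J-\beta_0|_2^2\le L(\beta^J)-L(\beta_0)\le L(\beta_{0,J})-L(\beta_0)\le C|\beta_{0,J^c}|_2^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:transfer}
Let $\hat w$ be any measurable process with values in $[w_-,w_+]$, independent of the subsample $I_3$. Put $\mathcal R=\sup_t\E(\hat w(t)-w_0(t))^2$. For $n\ge12$,
\[
\E\|\hat\alpha-\alpha_0\|_{det}^2\le12\,\mathcal O_n+C/n+C\mathcal R .
\]
\end{proposition}

\subsubsection{Technical lemmas for the proof of Proposition \ref{prop:key}}

For a real random vector with covariance $\Sigma$, we call $\Xi=(\Xi'+i\Xi'')/\sqrt2$ its \emph{complex Gaussian counterpart}, where $\Xi',\Xi''$ are independent $\mathcal N(0,\Sigma)$.

\begin{lemma}\label{lem:U}
Let $x_1,\dots,x_q$ be i.i.d.\ square-integrable vectors in a finite-dimensional real space, with mean $\mu$ and complex Gaussian counterpart $\Xi$. Let $F$ be a real polynomial of degree at most $K\le q$. Write $F(\mu+y)=\sum_jP_j(y)$, with $P_j$ homogeneous of degree $j$. Then $U=U(F;x_1,\dots,x_q)$ has mean $F(\mu)$, and
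\begin{equation}\label{eq:iso}
\var U=\sum_{j=1}^K\frac{(q-j)!}{q!}\,\E|P_j(\Xi)|^2\le\sum_{j=1}^K\Big(\frac\e q\Big)^j\E|P_j(\Xi)|^2 .
\end{equation}
Suppose in addition that, for some norm on the complexified space, $|F(\mu+y)|\le\bar F$ whenever $\|y\|\le\varepsilon$, and $\E|l(x_1-\mu)|^2\le\sigma^2$ for every complex linear form $l$ of norm at most $1$. Then
\begin{equation}\label{eq:Pj}
\E|P_j(\Xi)|^2\le\e^2j\,\bar F^2\varepsilon^{-2j}\sigma^2\,\E\|\Xi\|^{2j-2}.
\end{equation}
\end{lemma}

Fix $J$ with $|J|\le d$, a degree $K\ge1$ and a function $h$ in \eqref{eq:h}. Let $\mathbb B$ be the closed ball of $\C^J$ with center $0$ and radius $R_1+2$. Let $\mathcal E$ be the space of pairs $y=(y_1,y_2)$ of complex polynomials of degree at most $K$ on $\C^J$, with the norm
\[
\|y\|=\sup_{\mathbb B}\,(|y_1|\vee|y_2|).
\]
Let $x\in\mathcal E$ be the Taylor polynomial of $(\ell,h)$ for one pair of individuals, and let $\mu=\E x$. The constants below do not depend on $J$, $K$ or $h$.

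\begin{lemma}\label{lem:approx}
There are constants $\delta,\varepsilon,\bar F$ such that
\[
|F_K(\mu)-H(\beta^J)|\le\bar F\varrho^{-K},\qquad\sup_{\|y\|\le\varepsilon}|F_K(\mu+y)|\le\bar F .
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
We have $\E|l(x-\mu)|^2\le C$ for every linear form $l$ on $\mathcal E$ of norm at most $1$. The complex Gaussian counterpart $\Xi$ of $x$ satisfies $\E\|\Xi\|^{2j}\le(C(d+j))^j$ for all $j\ge1$.
\end{lemma}

\subsubsection{A classical inequality: the Fuk--Nagaev inequality}

We use the following special case of the inequality of \citet{EL}.

\begin{theorem}\label{th:EL}
Let $\xi_1,\dots,\xi_q$ be i.i.d.\ centered vectors in a Euclidean space, with average $\bar\xi$, and let $\sigma^2=\sup_{|u|_2\le1}\E(u^T\xi_1)^2$. There is a numerical constant $C$ such that, for all $z>0$,
\[
\Pb\big(|\bar\xi|_2\ge2\E|\bar\xi|_2+z\big)\le\exp\Big(-\frac{qz^2}{3\sigma^2}\Big)+C\,\frac{\E|\xi_1|_2^6}{q^5z^6}.
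\]
\end{theorem}

\subsection{Proofs of the main theorems}

\subsubsection{Proof of Theorem \ref{th:main}}
By Lemma \ref{lem:basic}, uniformly in $t$ and $J$,
\[
|w(t,\beta^J)-w_0(t)|\le C|\beta^J-\beta_0|_2\le C|\beta_{0,J^c}|_2 .
\]
Apply Proposition \ref{prop:key} conditionally on $I_1$. Projection on $[w_-,w_+]$ does not increase the distance to $w_0(t)$, so
\[
\mathcal R\le Cr_{n'}(d)+C\,\E|\beta_{0,\hat J^c}|_2^2 .
\]
Proposition \ref{prop:transfer} concludes the proof, since $r_{n'}(d)\ge1/n$. Corollary \ref{cor:dense} follows because $n/4\le n'\le n$. \qed

\subsubsection{Proof of Corollary \ref{cor:lasso}}
Let $J_0$ be the support of $\beta_0$. Since $|\hat J|\ge|J_0|$, there is an injection $j\mapsto j'$ from $J_0\setminus\hat J$ to $\hat J\setminus J_0$. We have $|\hat\beta_j|\le|\hat\beta_{j'}|$ and $\beta_{0,j'}=0$, so
\[
|\beta_{0,j}|\le|\hat\beta_j-\beta_{0,j}|+|\hat\beta_{j'}-\beta_{0,j'}| .
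\]
Squaring and summing gives $|\beta_{0,\hat J^c}|_2^2\le2|\hat\beta-\beta_0|_2^2$. \qed

\subsubsection{Proof of Theorem \ref{th:weak}}
Let $\beta^*$ be $\beta_0$ with its coordinates of size at most $\theta_n$ set to zero. By Theorem \ref{th:main}, it suffices to prove
\begin{equation}\label{eq:goal}
\E|\beta_{0,\hat J^c}|_2^2\le C|\beta_0-\beta^*|_2^2+C/n .
\end{equation}
The constants $C_3,C_4$ are chosen below, independently of $C_5$. We have $TG\le C\log n\log(np)$. So for $C_5$ large, $\theta_n\ge R$ when $\nu<n_0$, and $\theta_n\ge24\lambda/\kappa$ otherwise. In the first case $\beta^*=0$ and \eqref{eq:goal} is trivial. Assume $\nu\ge n_0$.

\paragraph{The good event.} Consider a round starting from $J$, and put $g=\nabla L(\beta^J)$. Condition on the previous rounds. By Proposition \ref{prop:key} and Markov's inequality, for $C_4$ large each group estimate is within $\lambda$ of $g_j$ with probability at least $3/4$. Hoeffding's inequality gives $\Pb(|\hat g_j-g_j|>\lambda)\le\e^{-G/8}$. Hence, with probability at least $1-Tp\,\e^{-G/8}\ge1-1/n$, every round satisfies
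\[
\{j:|g_j|>3\lambda\}\subset A\subset\{j:|g_j|>\lambda\}.
\]
Here we used $g_J=0$. The complementary event contributes at most $R^2/n$ to \eqref{eq:goal}. We now work on the good event.

\paragraph{The size constraint is never active.} Put $\mathcal D(\beta)=L(\beta)-L(\beta_0)$. The vectors $\beta^J$ and $g$ have norms bounded by constants. So there is a constant $\bar\kappa\ge1$ with $\nabla^2L\preceq\bar\kappa I$ on the segment from $\beta^J$ to $\beta^J-g_A$. Therefore
\begin{equation}\label{eq:descent}
\mathcal D(\beta^{J\cup A})\le\mathcal D(\beta^J-g_A/\bar\kappa)\le\mathcal D(\beta^J)-\frac{|g_A|_2^2}{2\bar\kappa}.
\end{equation}
Since $|g_A|_2^2\ge\lambda^2|A|$, induction on the rounds gives
\[
|J\cup A|\le2\bar\kappa\,\mathcal D(0)/\lambda^2\le c_0\nu
\]
for $C_4$ large.

\paragraph{Geometric decrease.} We have $|\beta^*_{J^c}|_2^2\le|\beta^J-\beta_0|_2^2\le2\mathcal D(\beta^J)/\kappa$ and $|\beta^*_{J^c}|_1\le|\beta^*_{J^c}|_2^2/\theta_n$. By convexity,
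\begin{align*}
\mathcal D(\beta^J)-\mathcal D(\beta^*)&\le g^T(\beta^J-\beta^*)=-g^T\beta^*_{J^c}
\le|g_A|_2\,|\beta^*_{J^c}|_2+3\lambda|\beta^*_{J^c}|_1\\
&\le\Big(\frac2\kappa|g_A|_2^2+\frac{\mathcal D(\beta^J)}4\Big)+\frac{\mathcal D(\beta^J)}4 .
\end{align*}
Thus $|g_A|_2^2\ge\frac\kappa4(\mathcal D(\beta^J)-2\mathcal D(\beta^*))$, and \eqref{eq:descent} yields
\[
\mathcal D(\beta^{J\cup A})-2\mathcal D(\beta^*)\le\Big(1-\frac\kappa{8\bar\kappa}\Big)\big(\mathcal D(\beta^J)-2\mathcal D(\beta^*)\big).
\]
With $C_3=8\bar\kappa/\kappa$, we obtain $\mathcal D(\beta^{\hat J})\le2\mathcal D(\beta^*)+\mathcal D(0)/n$. By Lemma \ref{lem:basic}(c), $|\beta_{0,\hat J^c}|_2^2\le2\mathcal D(\beta^{\hat J})/\kappa$ and $\mathcal D(\beta^*)\le C|\beta_0-\beta^*|_2^2$. This proves \eqref{eq:goal}. \qed

\subsection{Proofs of the technical propositions and lemmas}\label{sub:tech}

We use one elementary fact twice. Let $P$ be a homogeneous polynomial of degree $r\ge1$ on a complex normed space, with $|P(y)|\le a\|y\|^r$. Cauchy's estimate for $z\mapsto P(y+zy')$, on the circle of radius $\|y\|/(r\|y'\|)$, gives
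\begin{equation}\label{eq:cauchy}
|DP(y)\,y'|\le\e\,r\,a\,\|y\|^{r-1}\|y'\| .
\end{equation}

\subsubsection{Proof of Lemma \ref{lem:basic}}
(a) Write $(k)_r=k(k-1)\cdots(k-r+1)$. From $(N_1(t))_r=r\int_0^t(N_1(u-))_{r-1}\dd N_1(u)$, induction gives
\[
\E[(N_1(t))_r\,|\,Z_1]\le(\bar at\,\e^{\beta_0^TZ_1})^r .
\]
So the first eight moments of $N_1(\tau)$, $\Lambda_1(\tau)$ and $V$ are bounded by constants. Consequently $h(\beta)=\xi\,\e^{\beta^TW}$, with $\E\xi^4\le C$ and $W\in\{Z_1,-X\}$.

By Assumption \ref{ass:main}(i) and convexity, $\E\exp(|v^TW|^2/B^2)\le2$ for complex $v$ with $|v|_2\le1$. Hence
\[
\E|v^TW|^{4r}\le2(2r)!\,B^{4r}\le2\cdot4^r(r!)^2B^{4r}.
\]
The Cauchy--Schwarz inequality applied to $h_r(v)=\xi(v^TW)^r/r!$ gives the bound $\sigma_r$. The series $\sum_r\sigma_rz^r$ converges for every $z$, so $\E h$ is entire and bounded on balls. Cauchy's estimates then bound its derivatives.

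(b) Replacing $N_1$ by its compensator gives $L(\beta)=\E[\omega\,\e^{-(\beta-\beta_0)^TX}]$. Exchanging the two individuals preserves $\omega$ and changes the sign of $X$. Therefore
\[
L(\beta)=\E\big[\omega\cosh\big((\beta-\beta_0)^TX\big)\big].
\]
The claim follows from $\cosh\ge1$ and Assumption \ref{ass:main}(iv).

(c) The bound on $|\beta^J|_2$ and the first inequality follow from strong convexity. The second inequality holds by definition of $\beta^J$. The third follows from Taylor's formula at $\beta_0$ and (a). \qed

\subsubsection{Proof of Lemma \ref{lem:U}}
Let $Q_j$ be the symmetric $j$-linear form with $Q_j(y,\dots,y)=P_j(y)$, and put $\bar x_i=x_i-\mu$. Expanding each $F^{(k)}$ around $\mu$ gives
\[
U=F(\mu)+\sum_{j=1}^K\binom qj^{-1}\sum_{i_1<\dots<i_j}Q_j(\bar x_{i_1},\dots,\bar x_{i_j}).
\]
The summands are centered, and those with different index sets are orthogonal. Let $\Theta$ be the symmetric tensor $Q_j(\Sigma^{1/2}\cdot,\dots,\Sigma^{1/2}\cdot)$, and let $\vartheta_j$ be the sum of its squared entries. By independence, $\E Q_j(\bar x_1,\dots,\bar x_j)^2=\vartheta_j$. Hence $\var U=\sum_j\binom qj^{-1}\vartheta_j$.

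Write $\Xi=\Sigma^{1/2}z$, where $z$ has independent standard complex Gaussian coordinates. For multi-indices $a,a'$ we have $\E[z^a\bar z^{a'}]=a!\,\one\{a=a'\}$. Let $\Theta_a$ be the common value of the $j!/a!$ entries of type $a$. Then
\[
\E|P_j(\Xi)|^2=\sum_{|a|=j}(j!/a!)^2\,\Theta_a^2\,a!=j!\,\vartheta_j .
\]
This proves the equality in \eqref{eq:iso}. The inequality follows from $(q!/(q-j)!)^{1/j}\ge(q!)^{1/q}\ge\,q/\e$.

Take $\Xi$ independent of $x_1$. The same computation in degree $j-1$, conditionally on $x_1$, gives $\E|Q_j(\Xi,\dots,\Xi,\bar x_1)|^2=(j-1)!\,\vartheta_j$. Thus
\[
\E|P_j(\Xi)|^2=j\,\E|Q_j(\Xi,\dots,\Xi,\bar x_1)|^2 .
\]
Cauchy's estimate gives $|P_j(y)|\le\bar F\varepsilon^{-j}\|y\|^j$. By \eqref{eq:cauchy}, the linear form $Q_j(\Xi,\dots,\Xi,\cdot)=DP_j(\Xi)/j$ has norm at most $\e\bar F\varepsilon^{-j}\|\Xi\|^{j-1}$. Conditioning on $\Xi$ gives \eqref{eq:Pj}. \qed

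\subsubsection{Proof of Lemma \ref{lem:approx}}
The case $J=\emptyset$ is trivial, since then $F_K(f,g)=g(0)$. Otherwise we work in $\C^J$.

For $v\in[0,1]$, let $\bar b(v)$ minimize $(1-v)|b|_2^2/2+vL(b)$ over $\R^J$. This function is $\kappa$-strongly convex. Hence $\bar b$ is continuous, $|\bar b(v)|_2\le R_1$, $\bar b(0)=0$ and $\bar b(1)=\beta^J$. The real symmetric matrix $A_v=(1-v)I+v\nabla^2L(\bar b(v))$ satisfies $\|A_v^{-1}\|_{op}\le1/\kappa$.

Let $\|y\|\le\varepsilon$, and put
\[
f=L+y_1,\qquad g=H+y_2,\qquad\Psi(u,b)=(1-u)b+u\nabla f(b).
\]
Then $F_K(\mu+y)=F_K(f,g)$, and \eqref{eq:path} reads $\Psi=0$. Let $\mathcal U$ be the set of $u\in\C$ at distance less than $2\delta$ from $[0,1]$, and let $v=v(u)$ be the nearest point of $[0,1]$. Take $\delta,\varepsilon,\eta\le1$. On the ball of radius $R_1+1$, the first two derivatives of $y_1$ are at most $C\varepsilon$ by Cauchy's estimates. With Lemma \ref{lem:basic}(a) this gives, for $u\in\mathcal U$ and $|b-\bar b(v)|_2\le\eta$,
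\[
\|\partial_b\Psi(u,b)-A_v\|_{op}\le C(\delta+\varepsilon+\eta),\qquad|\Psi(u,\bar b(v))|_2\le C(\delta+\varepsilon).
\]
Choose $\eta$, and then $\delta$ and $\varepsilon$, so that these bounds are at most $\kappa/2$ and $\kappa\eta/4$ respectively.

The map $b\mapsto b-A_v^{-1}\Psi(u,b)$ is then $\frac12$-Lipschitz on the ball $|b-\bar b(v)|_2\le\eta$, and moves its center by at most $\eta/4$. So $\Psi(u,\cdot)$ has a unique zero $b(u)$ in this ball. It satisfies $|b(u)-\bar b(v)|_2\le\eta/2$, and $\partial_b\Psi$ is invertible there. Near any point of $\mathcal U$, the implicit function theorem provides a holomorphic branch of zeros through $b(u)$. By uniqueness and the continuity of $u\mapsto\bar b(v(u))$, this branch coincides with $b$. Thus $b$ is holomorphic on $\mathcal U$, with values in $\mathbb B$. Since $b(0)=0$, its Taylor series is $b_f$. For $y=0$ we have $b(1)=\beta^J$.

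For $|\zeta|\le\varrho$, the number $1-(1-\e^{-1/\delta})\zeta$ has positive real part and modulus in $[\e^{-1-1/\delta},2]$. Therefore
\[
-\delta\le\operatorname{Re}\psi(\zeta)\le1+\delta,\qquad|\operatorname{Im}\psi(\zeta)|\le\pi\delta/2,
\]
and $\psi(\zeta)\in\mathcal U$ because $1+\pi^2/4<4$. The function $g\circ b\circ\psi$ is thus holomorphic and bounded by a constant on this disc. Its $k$-th Taylor coefficient is at most $C\varrho^{-k}$. Summing over $k<K$ gives the second claim. For $y=0$, the sum of all the coefficients is $H(\beta^J)$, and summing over $k\ge K$ gives the first. \qed

\subsubsection{Proof of Lemma \ref{lem:gauss}}
By the Hahn--Banach and Riesz theorems, $l$ is integration against a complex measure of total variation at most $1$ on two copies of $\mathbb B$. Minkowski's inequality and Lemma \ref{lem:basic}(a) give
\[
(\E|l(x-\mu)|^2)^{1/2}\le\sum_r(R_1+2)^r\sigma_r\le C .
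\]

Let $\Xi_r$ be the homogeneous part of degree $r$ of one of the two components of $\Xi$. For $|v|_2\le1$, the variable $\Xi_r(v)$ is circular complex Gaussian with variance at most $\sigma_r^2$. So $\Pb(|\Xi_r(v)|^2>\sigma_r^2z)\le\e^{-z}$.

For $r\ge1$, take a $1/(2\e r)$-net $\mathcal N$ of the unit ball of $\C^J$, with $|\mathcal N|\le(1+4\e r)^{2d}$. For $r=0$, take one point. By \eqref{eq:cauchy}, the supremum of $|\Xi_r|$ on the unit ball is at most twice its maximum on $\mathcal N$. By a union bound, $\max_{\mathcal N}|\Xi_r|^2/\sigma_r^2$ is stochastically smaller than $\log|\mathcal N|$ plus a standard exponential variable. The latter has $\mathbb L^j$-norm at most $j$. Summing over $r$ and over the two components,
\[
(\E\|\Xi\|^{2j})^{1/(2j)}\le4\sum_{r\ge0}(R_1+2)^r\sigma_r\sqrt{2d\log(1+4\e r)+j}\le C\sqrt{d+j}.
\]
\qed

\subsubsection{Proof of Proposition \ref{prop:key}}
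Let $\delta$ be given by Lemma \ref{lem:approx}, and let $K\le\nu/2$, so that $K\nu_K\ge\nu/4$. The block averages have mean $\mu$, and their covariance is that of $x$ divided by $\nu_K$. Lemmas \ref{lem:U}, \ref{lem:approx} and \ref{lem:gauss} give
\[
\var\hat H_J\le\sum_{j=1}^K\Big(\frac\e K\Big)^j\e^2j\,\bar F^2\varepsilon^{-2j}\,\frac C{\nu_K}\Big(\frac{C(d+j)}{\nu_K}\Big)^{j-1}.
\]
Hence, for a constant $C_*\ge1$,
\[
\E\big(\hat H_J-H(\beta^J)\big)^2\le\bar F^2\varrho^{-2K}+\frac C\nu\sum_{j=0}^{K-1}\Big(\frac{C_*(d+K)}\nu\Big)^j .
\]
Set $c_0=1/(4C_*)$ and $c_1=1/(2+2\log C_*)$. Choose $n_0$ so that $K\le c_0\nu$ for $\nu\ge n_0$, for both choices of $K$.

If $d\le c_0\nu$, the ratio of the geometric sum is at most $1/2$, and $\varrho^{-2K}\le1/\nu$. This gives the first bound.

Otherwise, the ratio is at most $(\e+d/\nu)^{1+\log C_*}$, so each term of the sum is at most $\sqrt\nu$. The variance is then at most $CK\nu^{-1/2}\le C\nu^{-1/4}$. The squared bias is at most $\bar F^2\nu^{-2c_1\log\varrho/\log(\e+d/\nu)}$. We conclude with $c_2=\min(1/4,\,2c_1\log\varrho)$. \qed

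\subsubsection{Proof of Proposition \ref{prop:transfer}}
Let $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ be the norm and scalar product of $\mathbb L^2(\hat w(t)\dd t)$. Put
\[
\mathbb M(\alpha)=\frac1{n'}\sum_{i\in I_3}\int_0^\tau\alpha\dd M_i,\qquad
\chi_m=\sup_{\alpha\in S_m,\ \|\alpha\|_*\le1}\mathbb M(\alpha),\qquad
\Delta=\frac{\alpha_0}{\hat w}\Big(\frac1{n'}\sum_{i\in I_3}Y_i\e^{\beta_0^TZ_i}-\hat w\Big).
\]
Then $\E\|\Delta\|_*^2\le C/n+C\mathcal R$, and
\[
C_n(\alpha)=\|\alpha-\alpha_0\|_*^2-\|\alpha_0\|_*^2-2\mathbb M(\alpha)-2\langle\alpha,\Delta\rangle_* .
\]
Fix $m$. Since the models are nested, the definition of $\hat m$ implies
\[
\|\hat\alpha_{\hat m}-\alpha_0\|_*^2\le\|\alpha_m-\alpha_0\|_*^2+2\big((\chi_m\vee\chi_{\hat m})+\|\Delta\|_*\big)\|\hat\alpha_{\hat m}-\alpha_m\|_*+\pen(m)-\pen(\hat m).
\]
Using $2ab\le4a^2+b^2/4$ and $(a+b)^2\le2a^2+2b^2$, we obtain
\begin{equation}\label{eq:basic}
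\|\hat\alpha_{\hat m}-\alpha_0\|_*^2\le3\|\alpha_m-\alpha_0\|_*^2+4\pen(m)+16\|\Delta\|_*^2+2\sum_{m'\in\mathcal M_n}\big(8\chi_{m'}^2-\pen(m')\big)_+ .
\end{equation}

\paragraph{Study of the sum.} Let $\Omega=\{\int_0^\tau|\hat w-w_0|\le w_-/\phi\}$. By Markov's inequality, $\Pb(\Omega^c)\le C\mathcal R$. We condition on $\hat w$ and work on $\Omega$.

Fix $m'$, write $D=D_{m'}$, and let $(\varphi_j)$ be a $\|\cdot\|_*$-orthonormal basis of $S_{m'}$. Assumption \ref{ass:models} gives $\sum_j\varphi_j^2\le\phi D/w_-$. The variable $\chi_{m'}$ is the norm of the average of the centered vectors $\xi_i=(\int\varphi_j\dd M_i)_j$, $i\in I_3$. They satisfy
\[
\E|\xi_i|_2^2=\int_0^\tau\sum_j\varphi_j^2\,\alpha_0w_0\le\bar aD\Big(1+\frac\phi{w_-}\int_0^\tau|\hat w-w_0|\Big)\le2\bar aD .
\]
Their variance in any unit direction is at most $\bar aw_+/w_-$. Also $|\xi_i|_2\le C\sqrt D\,(N_i(\tau)+\Lambda_i(\tau))$, so $\E|\xi_i|_2^6\le CD^3$.

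Let $z_0^2=2\bar aD/n'$. Then $\E\chi_{m'}\le z_0$, and $\pen(m')\ge72z_0^2$ because $n'\ge n/4$. By Theorem \ref{th:EL},
\[
\E(\chi_{m'}^2-9z_0^2)_+\le6\int_{z_0}^\infty z\Big(\e^{-cnz^2}+\frac{CD^3}{n^5z^6}\Big)\dd z\le\frac Cn\e^{-cD}+\frac{CD}{n^3}.
\]
The dimensions are distinct and at most $n$. So on $\Omega$, the sum in \eqref{eq:basic} has conditional expectation at most $C/n$.

\paragraph{Return to the deterministic norm.} For $a,b\ge w_-$ we have $a\le2b+(a-b)^2/(4w_-)$. Since $|\hat\alpha-\alpha_0|\le\bar a\wedge|\hat\alpha_{\hat m}-\alpha_0|$, this gives
\[
\|\hat\alpha-\alpha_0\|_{det}^2\le2\|\hat\alpha_{\hat m}-\alpha_0\|_*^2+C\int_0^\tau(\hat w-w_0)^2 .
\]
Since $\int_0^\tau(\alpha_m-\alpha_0)^2\le\|\alpha_0\|_{det}^2/w_-\le C$, it also gives
\[
\E\|\alpha_m-\alpha_0\|_*^2\le2\|\alpha_m-\alpha_0\|_{det}^2+C\mathcal R .
\]
On $\Omega^c$ the loss is at most $\bar a^2\tau w_+$. Combining these bounds with \eqref{eq:basic},
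\[
\E\|\hat\alpha-\alpha_0\|_{det}^2\le12\|\alpha_m-\alpha_0\|_{det}^2+8\pen(m)+C/n+C\mathcal R .
\]
Taking the infimum over $m$ ends the proof. \qed

\appendix
\section{Lower bound for the baseline function: proof of Theorem \ref{th:lower}}\label{app}

In this appendix all constants are numerical. Assume $p\ge16n$, and put
\[
k=\lceil16\log n/\log(p/n)\rceil,\qquad q=\lfloor p/4\rfloor .
\]
For $n$ large we have $k\le n$, $q\ge n+2$ and $2q+2k+1\le p$.

\paragraph{Step 1: matching moments.} For $1\le l\le k$, let $z_l=1+l/k$ and $\pi_l=\prod_{l'\ne l}z_{l'}/(z_{l'}-z_l)$. By Lagrange interpolation, $f(0)=\sum_l\pi_lf(z_l)$ for every polynomial $f$ of degree less than $k$. Moreover,
\[
1\le\Gamma:=\sum_l|\pi_l|\le\sum_l\frac{(2k)^{k-1}}{(l-1)!\,(k-l)!}=\frac{(4k)^{k-1}}{(k-1)!}\le11^k .
\]
Put $\Delta=1/(4\Gamma)$. For $x\in[0,1]$, let
\[
v_0(x)=(\Delta x,1)^T,\qquad P(x)=v_0(x)v_0(x)^T-v_0(0)v_0(0)^T .
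\]
A dot denotes differentiation in $x$. Both $\Gamma P$ and $\Gamma\dot P$ have operator norm at most $1/2$. Let $v_{2l-1}(x),v_{2l}(x)\in\R^2$ be the columns of
\[
(|\pi_l|/\Gamma)^{1/2}\big(I_2-\operatorname{sign}(\pi_l)\,\Gamma P(x)\big)^{1/2}.
\]
Set $\lambda_0=0$ and $\lambda_{2l-1}=\lambda_{2l}=z_l$. Then $\sum_{a=1}^{2k}|v_a|_2^2\le3$ and $|\dot v_a|_2\le C$. Since $v_{2l-1}v_{2l-1}^T+v_{2l}v_{2l}^T=|\pi_l|I_2/\Gamma-\pi_lP$, the interpolation formula shows that
\begin{equation}\label{eq:match}
\sum_{a=0}^{2k}(1-\lambda_a)^j\,v_a(x)v_a(x)^T\quad\text{does not depend on }x,\qquad0\le j<k .
\end{equation}

\paragraph{Step 2: the Cox models.} Index the coordinates by $0\le a<p$, and set $v_a=0$, $\lambda_a=1$ for $a>2k$. Let $\eta$ be a uniform random sign, and let the $g_a$ be standard normal, all independent. For an orthogonal matrix $O$, define
\[
\tilde Z_a=(1,\eta)\,v_a(x)+\sqrt{\lambda_a}\,g_a,\qquad Z=O\tilde Z,\qquad\beta_0=Oe_0,\qquad\alpha_0\equiv\e^{-\Delta x},
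\]
where $e_0$ is the first basis vector. Then $\beta_0^TZ=\Delta x+\eta$, and the hazard rate is $\e^\eta$. Each individual has one survival time with this rate, censored only at $\tau=1$.

These laws belong to $\mathcal P$. Condition (ii) is clear. Let $u$ be a unit vector. Given $\eta$, the variable $u^T\tilde Z$ is Gaussian with mean at most $3$ in absolute value and variance at most $2$. This gives (i) with $B=10$. Next, $w_0\ge\e^{-1-\e}\ge1/50$, which is (iii).

For (iv), write $u=(u_0,u')$. Let $b$ collect the second coordinates of the $v_a$, $a\ge1$, so that $|b|_2^2\le3$. The Cauchy--Schwarz inequality gives $u_0^2\le4\{(u_0+b^Tu')^2+|u'|_2^2\}$. Hence
\[
\var(u^T\tilde Z)\ge(u_0+b^Tu')^2+|u'|_2^2\ge1/5 .
\]
Since $\E[\omega|Z_1,Z_2]\ge\e^{-1-2\e}$, the left side of (iv) is at least $\e^{-1-2\e}/10\ge10^{-4}$.

\paragraph{Step 3: reduction to a Gram matrix.} Let $\Pb_x$ be the law of the sample when $O$ is drawn once from the Haar measure. Condition on the signs $\eta_1,\dots,\eta_n$. The survival times are then independent of the covariates, and their law does not depend on $x$. The $n\times p$ matrix of unrotated covariates has columns $m_a(x)+\sqrt{\lambda_a}g_a$. Here the $g_a$ now denote independent $\mathcal N(0,I_n)$ vectors, and $m_a(x)$ has entries $(1,\eta_i)v_a(x)$. In particular, $|m_a|_2+|\dot m_a|_2\le C\sqrt n$.

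Given this matrix, the law of its random rotation depends only on
\[
G_x=\sum_{a=0}^{p-1}\big(m_a(x)+\sqrt{\lambda_a}g_a\big)\big(m_a(x)+\sqrt{\lambda_a}g_a\big)^T .
\]
To bound the total variation distance $\mathrm{TV}(\Pb_0,\Pb_1)$, it therefore suffices to bound the distance between the laws of $G_0$ and $G_1$, uniformly in the signs.

\paragraph{Step 4: a small score.} For a positive semidefinite $n\times n$ matrix $S$, put
\[
\Phi_x(S)=\E\,\e^{-\tr(SG_x)/2},\qquad H_a=S(I+\lambda_aS)^{-1},\qquad Q=S(I+S)^{-1}.
\]
Gaussian integration gives $\Phi_x(S)=\Phi(S)\exp(-\frac12\sum_{a\le2k}m_a^TH_am_a)$, where $\Phi(S)$ does not depend on $x$. Iterating the identity $H_a=Q+(1-\lambda_a)QH_a$ yields
\[
H_a=\sum_{j=0}^{k-1}(1-\lambda_a)^jQ^{j+1}+(1-\lambda_a)^kQ^kH_a .
\]
By \eqref{eq:match}, the contribution of the first sum to the exponent does not depend on $x$. Hence
\begin{equation}\label{eq:der}
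\dot\Phi_x(S)=-\Phi_x(S)\sum_{a=0}^{2k}(1-\lambda_a)^k\,\dot m_a^TQ^kH_am_a .
\end{equation}

Let $\tilde\E$ denote expectation under the law with density $\e^{-\tr(SG_x)/2}/\Phi_x(S)$. Under this law the $g_a$ remain independent. For $a>2k$ they are $\mathcal N(0,(I+S)^{-1})$, and for $1\le a\le2k$ they have mean $-\sqrt{\lambda_a}H_am_a$. Choose disjoint sets $A_1,A_2$, each made of $q$ indices larger than $2k$. We define the following variables, none of which depends on $S$.
\begin{itemize}
\item Let $\mathsf U$ be the statistic $U$, computed entrywise, for the matrix polynomial $y\mapsto y^k$ and the $q$ matrices $I-g_ag_a^T$, $a\in A_1$. These matrices have tilted mean $Q$, so $\tilde\E\mathsf U=Q^k$.
\item For $1\le a\le2k$, let $\xi_a=-g_a/\sqrt{\lambda_a}$. Then $\tilde\E\xi_a=H_am_a$.
\item Let $W=\sum_{a\in A_2}g_ag_a^T$ and $\xi_0=((q-n-1)W^{-1}-I)m_0$. The inverse of an $n\times n$ Wishart matrix with $q\ge n+2$ degrees of freedom and scale $\Sigma$ has mean $\Sigma^{-1}/(q-n-1)$ \citep[Section 3.2]{Muir}. So $\tilde\E\xi_0=Sm_0=H_0m_0$.
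\end{itemize}
Under both laws, $\mathsf U$ is independent of the $\xi_a$. Put
\[
\mathsf D_x=-\sum_{a=0}^{2k}(1-\lambda_a)^k\,\dot m_a^T\,\mathsf U\,\xi_a .
\]
Then \eqref{eq:der} reads $\dot\Phi_x(S)=\E[\mathsf D_x\,\e^{-\tr(SG_x)/2}]$.

We now bound $\mathsf D_x$ under the original law. There the matrices $I-g_ag_a^T$ are centered. Their complex Gaussian counterpart $\Xi$ satisfies $\E|u^T\Xi v|^2\le3$ for complex unit vectors $u,v$. The net argument in the proof of Lemma \ref{lem:gauss}, applied with $1/4$-nets for $u$ and $v$, gives $\E\|\Xi\|_{op}^{2k}\le(C(n+k))^k$. Summing \eqref{eq:iso} over the entries, we obtain for the Frobenius norm
\[
\E\|\mathsf U\|_F^2\le(\e/q)^k\,\E\|\Xi^k\|_F^2\le n\,(C_6n/p)^k .
\]
For $a\ge1$ we have $\E|\xi_a|_2\le\sqrt n$. Bounding $\|W^{-1}\|_{op}$ by its trace gives $\E|\xi_0|_2\le(n+1)|m_0|_2\le Cn^{3/2}$. Since $|1-\lambda_a|\le1$,
\[
\sup_x\E|\mathsf D_x|\le Ck\,n^{5/2}(C_6n/p)^{k/2}.
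\]

A finite signed measure on the positive semidefinite cone is determined by its Laplace transform. Integrating the identity for $\dot\Phi_x$ over $x$ therefore gives, for every Borel set $A$,
\[
\Pb(G_1\in A)-\Pb(G_0\in A)=\int_0^1\E[\mathsf D_x\one\{G_x\in A\}]\dd x .
\]
Thus $\mathrm{TV}(\Pb_0,\Pb_1)\le Ck\,n^{5/2}(C_6n/p)^{k/2}$.

\paragraph{Step 5: conclusion.} If $p/n\ge C_6^2$, then $(C_6n/p)^{k/2}\le(n/p)^{k/4}\le n^{-4}$. So $\mathrm{TV}(\Pb_0,\Pb_1)\le1/2$ for $n$ large. The baseline function equals $1$ under $\Pb_0$ and $\e^{-\Delta}$ under $\Pb_1$. Any estimator defines a test between them, by choosing the nearer one in $\mathbb L^2([0,1])$. Hence its maximal risk is at least
\[
w_-\,\frac{(1-\e^{-\Delta})^2}4\cdot\frac{1-\mathrm{TV}(\Pb_0,\Pb_1)}2\ge c\,121^{-k}\ge c\,n^{-77/\log(p/n)},
\]
because $16\log121<77$. \qed

\begin{thebibliography}{99}\small
\bibitem[Andersen et al.(1993)]{ABG} P.~K. Andersen, \O. Borgan, R.~D. Gill and N. Keiding. \emph{Statistical Models Based on Counting Processes}. Springer, 1993.
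\bibitem[Bargmann(1961)]{Barg} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem[Barron et al.(1999)]{BBM} A. Barron, L. Birg\'e and P. Massart. Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem[Barvinok(2016)]{Barv} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem[Chang and Kuchibhotla(2026)]{CK} W. Chang and A.~K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.
\bibitem[Comte et al.(2011)]{CGG} F. Comte, S. Ga\"iffas and A. Guilloux. Adaptive estimation of the conditional intensity of marker-dependent counting processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47, 2011.
\bibitem[Coolen et al.(2017)]{Coolen} A.~C.~C. Coolen, J.~E. Barrett, P. Paga and C.~J. Perez-Vicente. Replica analysis of overfitting in regression models for time-to-event data. \emph{J. Phys. A} 50, 2017.
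\bibitem[Cox(1972)]{Cox} D.~R. Cox. Regression models and life-tables. \emph{J. Roy. Statist. Soc. B} 34, 1972.
\bibitem[DeVore and Lorentz(1993)]{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[Donoho et al.(2012)]{Donoho} D.~L. Donoho, Y. Tsaig, I. Drori and J.-L. Starck. Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. \emph{IEEE Trans. Inform. Theory} 58, 2012.
\bibitem[Einmahl and Li(2008)]{EL} U. Einmahl and D. Li. Characterization of LIL behavior in Banach space. \emph{Trans. Amer. Math. Soc.} 360, 2008.
\bibitem[Fang et al.(2017)]{FNL} E.~X. Fang, Y. Ning and H. Liu. Testing and confidence intervals for high dimensional proportional hazards models. \emph{J. Roy. Statist. Soc. B} 79, 2017.
\bibitem[Freund et al.(2003)]{Freund} Y. Freund, R. Iyer, R.~E. Schapire and Y. Singer. An efficient boosting algorithm for combining preferences. \emph{J. Mach. Learn. Res.} 4, 2003.
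\bibitem[Fujimori(2017)]{Fuj} K. Fujimori. Cox's proportional hazards model with a high-dimensional and sparse regression parameter. arXiv:1710.10416, 2017.
\bibitem[Guilloux et al.(2015a)]{GLT} A. Guilloux, S. Lemler and M.-L. Taupin. Adaptive estimation of the baseline hazard function in the Cox model by model selection, with high-dimensional covariates. arXiv:1503.00226, 2015.
\bibitem[Guilloux et al.(2015b)]{GLT2} A. Guilloux, S. Lemler and M.-L. Taupin. Adaptive kernel estimation of the baseline function in the Cox model, with high-dimensional covariates. arXiv:1507.01397, 2015.
\bibitem[Hoeffding(1948)]{Hoef} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem[Huang et al.(2013)]{Huang} J. Huang, T. Sun, Z. Ying, Y. Yu and C.-H. Zhang. Oracle inequalities for the lasso in the Cox model. \emph{Ann. Statist.} 41, 2013.
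\bibitem[Koltchinskii and Li(2023)]{KL} V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.
\bibitem[Kong and Valiant(2018)]{KV} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.
\bibitem[Lin et al.(2024)]{Lin} L. Lin, F. Su, W. Mou, P. Ding and M.~J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.
\bibitem[Lu(2026)]{Lu} J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875, 2026.
\bibitem[Muirhead(1982)]{Muir} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem[Reynaud-Bouret(2006)]{RB} P. Reynaud-Bouret. Penalized projection estimators of the Aalen multiplicative intensity. \emph{Bernoulli} 12, 2006.
\bibitem[Robins et al.(2008)]{Robins} J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 2008.
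\bibitem[Shalev-Shwartz et al.(2010)]{SSZ} S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.} 20, 2010.
\bibitem[Tibshirani(1997)]{Tib} R. Tibshirani. The lasso method for variable selection in the Cox model. \emph{Stat. Med.} 16, 1997.
\bibitem[Ye et al.(2022)]{Ye} H. Ye, X. Zhang and H. Zhou. A modern theory for high-dimensional Cox regression models. arXiv:2204.01161, 2022.
\end{thebibliography}

\end{document}
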